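# Min–Characteristic Function Tests of Fit: Exact Conditions for the Limit Null Distribution and Expansions in Powers of 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meintanis, Milošević and Jiménez–Gamero (2023) test the fit of a scale–shape family by a weighted $L^2$ distance between min–characteristic functions. We correct the limit null distribution stated for their statistic and determine when it holds. For integrable weights and asymptotically linear estimators with a nondegenerate shape component, we give a necessary and sufficient condition. With exponential weights every family satisfies it. For the Weibull, Pareto and Fréchet families with maximum likelihood estimation, we find all weights, integrable or not, for which the limit holds. For these three families and a class of smooth ones, with maximum likelihood estimation and any nontrivial integrable weight, we prove that the null distribution function has a uniform expansion to every order in $1/n$. The error of the limit law is then $O(1/n)$, and the Pareto family shows that this order cannot be improved in general.

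*Keywords.* Min–characteristic function; Goodness–of–fit test; Estimated parameters; Asymptotic expansion; Extreme–value distributions

## 1 Introduction

The law of a random variable $X>0$ is determined by its min–characteristic function (minCF) $t\mapsto\mathsf E\min\{1,tX\}$; see Falk and Stupfler (2021). Meintanis, Milošević and Jiménez–Gamero (2023), cited below as MMJ, base goodness–of–fit tests on this transform. Their main result, Theorem 5.5 of the October 2023 version, states a weighted chi–squared limit under the null hypothesis. It assumes a density with continuity and integrability properties, $\mathsf E\log^4X<\infty$, and a positive, continuous, integrable weight with a finite moment of positive order. It gives no rate.

That theorem rests on de Wet and Randles (1987), whose result was extended by Cuparić, Milošević and Obradović (2020). Both papers give sufficient conditions and use finite weight measures. Brück, Reimoser and Baier (2025) treat kernels that are smooth in the parameter. General weights were studied by Csörgő, Horváth and Shao (1993) for the uniform empirical process, and by del Barrio, Giné and Utzet (2005) for the quantile process. Rates and expansions for degenerate statistics with a *fixed* kernel are given by Götze (1979), Bentkus, Götze and Zitikis (1993), Bentkus and Götze (1999), and Liu et al. (2026). These do not yield the rate $1/n$ here, because linearizing in the estimators already introduces an error of order $n^{-1/2}$. In addition, $\min\{1,tx\}$ has a kink, and the Pareto model is not regular.

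In this paper we replace the sufficient conditions of MMJ by exact ones, for all integrable weights when the shape estimator is nondegenerate, and for all weights in their three families with maximum likelihood estimators (MLE). The limit law itself needs a correction, explained in Remark 5.3. For the MLE and integrable weights, in the Pareto family and in a class of smooth families, we then obtain a complete expansion. We know of no earlier rate for this statistic.

Section 2 fixes the notation, and Section 3 describes the data standardized by the MLE. Section 4 presents a structural property of the kernel. The limit theorems are in Section 5 and the expansion is in Section 6. Section 7 concludes, and the Appendix contains the proofs.

## 2 Goodness–of–fit tests

Let $F_0$ be a distribution function on $(0,\infty)$. The null hypothesis is that the i.i.d. observations $X_1,\dots,X_n$ have distribution function $F_0((x/c)^\varphi)$ for some $c,\varphi>0$. Given positive estimators $\widehat c_n,\widehat\varphi_n$, put
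$$\widehat Y_j=(X_j/\widehat c_n)^{\widehat\varphi_n},\qquad \psi_n(t)=\frac1n\sum_{j=1}^n\min\{1,t\widehat Y_j\},\qquad \psi_0(t)=\int\min\{1,tx\}\,dF_0(x).$$
A *weight* is any Borel function $w:(0,\infty)\to[0,\infty)$, and $\|\cdot\|_w$ is the norm of $L^2(w)$. The test statistic is
$$\mathcal T_{n,w}=\int_0^\infty R_n^2(t)w(t)\,dt\in[0,\infty],\qquad R_n=\sqrt n\,(\psi_n-\psi_0).$$

We work under the null hypothesis throughout. Replacing $X_j,\widehat c_n,\widehat\varphi_n$ by $(X_j/c)^\varphi,(\widehat c_n/c)^\varphi,\widehat\varphi_n/\varphi$ leaves $\widehat Y_j$ unchanged. We may therefore take $c=\varphi=1$, so that $X\sim F_0$. The following assumption is that of MMJ.

**Assumption 2.1.** There are centred, square integrable random variables $\mathrm C(X)$ and $\Phi(X)$ such that
$$\sqrt n\,(\widehat c_n-1,\ \widehat\varphi_n-1)=\frac1{\sqrt n}\sum_{j=1}^n(\mathrm C(X_j),\Phi(X_j))+o_{\mathsf P}(1).$$

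Define
$$\mu(t)=-t\,\mathsf E[X1\{tX<1\}],\qquad \nu(t)=t\,\mathsf E[X\log X\,1\{tX<1\}],$$
$$g_*(t,x)=\min\{1,tx\}-\psi_0(t)+\mu(t)\mathrm C(x)+\nu(t)\Phi(x),\qquad v(t)=\mathsf E g_*^2(t,X).$$
For every $F_0$ we have $|\mu|\le1$ and $|\nu(t)|\le1+|\log t|$. If $\int vw<\infty$, let $\lambda_j$ be the eigenvalues of the covariance operator of $g_*(\cdot,X)$ in $L^2(w)$. The statement to be studied is
$$\int_0^\infty v(t)w(t)\,dt<\infty\quad\text{and}\quad \mathcal T_{n,w}\xrightarrow{\ \mathcal D\ }\mathcal T_{\infty,w}:=\sum_{j\ge1}\lambda_j\chi^2_{1j},\tag{L}$$
where the $\chi^2_{1j}$ are independent $\chi^2_1$ variables.

## 3 Data transformations based on the MLE

Write $Z=\log X$ and, for $\theta=(a,b)$, $Z^\theta=a+(1+b)Z$. Then $\log\widehat Y_j=Z_j^{\widehat\theta}$, where $\widehat\theta=(\widehat a,\widehat b)=(-\widehat\varphi_n\log\widehat c_n,\ \widehat\varphi_n-1)$.

**Assumption 3.1.** The variable $Z$ has a density $f=e^\eta$ with $\eta\in C^\infty(\mathbb R)$ and $\eta''<0$. For each $j\ge1$, the variable $\sup_{|\theta|\le1/2}|\eta^{(j)}(Z^\theta)|$ has moments of all orders.

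This covers the Weibull family, with $\eta(z)=z-e^z$, and the Fréchet family, with $\eta(z)=-z-e^{-z}$. It also covers the lognormal family, and the Burr XII and generalized gamma families with the third parameter known. By log–concavity, $Z$ has all moments. Put
$$\ell(z)=(\eta'(z),\ 1+z\eta'(z))^\top,\qquad I=\mathsf E\,\ell(Z)\ell(Z)^\top .$$
The log–likelihood $\sum_j\eta(Z_j^\theta)+n\log(1+b)$ is strictly concave in $\theta$, so the MLE is characterized by
$$\sum_{j=1}^n\ell(Z_j^{\widehat\theta})=0.\tag{3.1}$$
The classical expansion $\sqrt n\,\widehat\theta=I^{-1}n^{-1/2}\sum_j\ell(Z_j)+o_{\mathsf P}(1)$ gives Assumption 2.1. Integration by parts shows that $\mathsf E[\ell'(Z)(1,Z)]=-I$ and $\mathsf E[\min\{1,tX\}\ell(Z)]=(\mu(t),-\nu(t))^\top$. Hence $g_*(t,X)$ is the residual of $\min\{1,tX\}$ after orthogonal projection on $1$ and $\ell(Z)$.

In the Pareto family $Z$ is standard exponential and $\widehat c_n=\min_jX_j$. By lack of memory, the variables $\log\widehat Y_j$ are distributed, up to their order, as
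$$0,\ \beta Z_1,\dots,\beta Z_{n-1},\qquad\beta=\frac n{Z_1+\dots+Z_{n-1}}.\tag{3.2}$$
Here we put $\ell(z)=1-z$. Assumption 2.1 holds with $\mathrm C=0$ and $\Phi(X)=\ell(Z)$, and $g_*(t,X)$ is again the residual after projection on $1$ and $\ell(Z)$.

## 4 Calculation of the kernel

Let $w$ be integrable, and let $\Lambda(x,y)=\int\min\{1,tx\}\min\{1,ty\}w(t)\,dt$. For $x\le y$ the product of the two minima equals $\min\{1,tx\}-tx(1-ty)_+$. Thus
$$\Lambda(x,y)=\int\min\{1,tx\}w(t)\,dt-x\,\alpha(y),\qquad \alpha(y)=\int t(1-ty)_+w(t)\,dt,\qquad x\le y.\tag{4.1}$$
Observations in disjoint intervals therefore interact through an exactly bilinear term. This leads to a bound that is valid at all frequencies.

**Proposition 4.1.** *Let $X$ have a density that is positive and continuous on $(x_0,\infty)$, where $x_0\ge0$. Let $w$ be integrable, with $\int_0^{1/x_0}w>0$. For each $A>0$ there are $C,c_0>0$ such that, for all $n$, all real $\tau\ne0$ and all real Borel functions $\phi$,*
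$$\Big|\mathsf E\exp\Big\{\mathrm i\tau\sum_{i<j\le n}\Lambda(X_i,X_j)+\mathrm i\sum_{j\le n}\phi(X_j)\Big\}\Big|\le C(n|\tau|)^{-A}+Ce^{-c_0n}.$$

## 5 Limit null distribution

We begin with integrable weights. Put
$$\Delta_K(b)=\int_{|\log t|>K}\{\psi_0(t^{1+b})-\psi_0(t)\}^2w(t)\,dt,$$
and consider the condition
$$\lim_{K\to\infty}\ \limsup_{b\to0}\ b^{-2}\Delta_K(b)=0.\tag{5.1}$$

**Theorem 5.1.** *Let $F_0$ be arbitrary, let $w$ be integrable, and suppose that Assumption 2.1 holds. Then (5.1) implies (L). If $\mathsf E\Phi^2(X)>0$, then (5.1) is also necessary for (L).*

**Corollary 5.2.** *(a) For a given integrable $w$, condition (5.1) holds for every $F_0$ if and only if*
$$\sup_{j\in\mathbb Z}\ j^2\int_{e^j}^{e^{j+1}}w(t)\,dt<\infty .$$
*(b) For a given $F_0$, condition (5.1) holds for every integrable $w$ if and only if*
$$\sup_{j\in\mathbb Z}\ |j|\,\mathsf P(j\le\log X<j+1)<\infty .$$

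**Remark 5.3.** The weights $e^{-\gamma t}$, $\gamma>0$, satisfy (a), so they require no assumption on $F_0$. Condition (b) is weaker than $\mathsf E|\log X|<\infty$, so it covers every case of Theorem 5.5 of MMJ.

The limit printed there uses $\min\{1,tx\}-\psi_0(t)-\mu(t)\mathrm C(x)$ in place of $g_*$. The sign of the scale term differs, and the shape term is missing because the derivative $\nu$ is taken to be zero. The omission changes the law. In the Pareto case $\mathrm C=0$, $\nu(t)=\frac12t\log^2t$ for $t<1$, and $v(t)=\operatorname{Var}\min\{1,tX\}-\nu^2(t)$. The printed kernel, acting on $L^2(dF_0)$, thus overstates the mean of the limit by $\int\nu^2w>0$. Critical values obtained by simulating the statistic are not affected.

We now drop integrability. For the three families define
$$\rho_{\mathrm W}(t)=\frac{t^2e^{-1/t}}{(1+t)^3},\qquad\rho_{\mathrm P}(t)=t(1-t)_+^2,\qquad\rho_{\mathrm F}(t)=\frac{te^{-t}}{(1+t)^3}.$$

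**Theorem 5.4.** *Let $w$ be any weight.*

*(a) Suppose that Assumption 2.1 holds, and that $\log X$ has an absolutely continuous density $f$ with $\int(1+z^2)f'(z)^2/f(z)\,dz<\infty$. If $\int\operatorname{Var}(\min\{1,tX\})\,w(t)\,dt<\infty$, then (L) holds.*

*(b) Consider the Weibull, Pareto or Fréchet family with the MLE, and let $\rho$ be the corresponding function above. If $\int\rho w<\infty$, then (L) holds. Otherwise $\mathcal T_{n,w}\to\infty$ in probability.*

**Remark 5.5.** For $w(t)=t^{-a}$, part (b) gives (L) exactly when $a>0$ in the Weibull case, and exactly when $a<2$ in the other two. In the Fréchet case even $w(t)=e^t$ is allowed. For this weight, $\mathsf E\min\{1,tX^\varphi\}-\psi_0(t)$ lies outside $L^2(w)$ for every $\varphi>1$. So (L) can hold although the differentiability condition of de Wet and Randles fails.

## 6 Expansion of the null distribution

**Theorem 6.1.** *Suppose that Assumption 3.1 holds or that the family is Pareto, and use the MLE. Let $w$ be integrable with $\int_0^\infty w>0$, and with $\int_0^1w>0$ in the Pareto case. Let $H_0$ be the distribution function of $\mathcal T_{\infty,w}$. There are bounded smooth functions $H_1,H_2,\dots$, depending only on $F_0$ and $w$, such that for every integer $r\ge1$,*
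$$\sup_{x\in\mathbb R}\Big|\mathsf P(\mathcal T_{n,w}\le x)-\sum_{j=0}^{r-1}n^{-j}H_j(x)\Big|=O(n^{-r}).$$

In particular, a test that uses a quantile of $H_0$ has level error $O(1/n)$. No continuity of $w$ is needed. The order $1/n$ cannot be improved in general.

**Proposition 6.2.** *Consider the Pareto family with the MLE and $w(t)=e^{-\gamma t}$. For all $\gamma>0$ outside a set with no finite accumulation point, $n\sup_x|\mathsf P(\mathcal T_{n,w}\le x)-H_0(x)|$ converges to a positive limit.*

## 7 Conclusion and outlook

For integrable weights, the corrected null limit of the minCF statistic is governed by the single tail condition (5.1). For the Weibull, Pareto and Fréchet tests with the MLE, all admissible weights are identified, and for nontrivial integrable weights the null distribution has a complete expansion.

Some questions remain. We have not found closed forms for $H_1,H_2,\dots$, and we have proved that $H_1\not\equiv0$ only in the setting of Proposition 6.2. Rates for non–integrable weights are also left open.

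## 8 Appendix

The letters $C$ and $c_0$ denote positive constants that may change from line to line. We write $s=\log t$, $k(y)=\min\{1,e^y\}$ and $k'(y)=e^y1\{y<0\}$.

**Proof of Proposition 4.1.** Isolating a bilinear form between two blocks of observations is an idea of Götze (1979). Here (4.1) lets us apply Plancherel's theorem directly.

We may assume that $n$ is large and $n|\tau|\ge1$. Fix an integer $p\ge A+1$. The function $\alpha'(y)=-\int_0^{1/y}t^2w(t)\,dt$ is continuous, monotone and nonconstant on $(x_0,\infty)$. Choose nondegenerate compact intervals $J_1<\dots<J_{4p}$ in $(x_0,\infty)$ whose images under $\alpha'$ are disjoint. Outside an event of probability at most $Ce^{-c_0n}$, each interval contains at least $n'=\lfloor c_1n\rfloor$ observations, for a suitable $c_1>0$.

Condition on which interval, if any, contains each observation. Condition also on the values of all observations except the first $n'$ in each interval. The observations left free are independent. For $i\le2p$, let group $i$ consist of the free observations in $J_{2i-1}\cup J_{2i}$, and let $(\mathsf s_i,\mathsf a_i)$ be the sum of $(X,\alpha(X))$ over this group.

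On $J_{2i-1}\times J_{2i}$ the map $(x,y)\mapsto(x+y,\alpha(x)+\alpha(y))$ has Jacobian bounded away from zero. It is injective, since its second component is strictly monotone along each line $x+y=\text{const}$. So $(\mathsf s_i,\mathsf a_i)$ is a sum of $n'$ i.i.d. bounded vectors with a bounded density. Their characteristic function is square integrable and is bounded in modulus by $\exp(-c_0\min\{1,|\xi|^2\})$. By Fourier inversion, the density of $(\mathsf s_i,\mathsf a_i)$ is at most $C/n$. Likewise, each marginal density is at most $C/\sqrt n$.

By (4.1), groups $i<j$ interact in the phase only through $-\tau\mathsf s_i\mathsf a_j$. The phase is therefore the sum of a function of the odd groups, a function of the even groups, and
$$-\tau\sum_{i<j,\ j-i\text{ odd}}\mathsf s_i\mathsf a_j=-\tau\,\mathbf x^\top\mathbf M\mathbf y .$$
Here $\mathbf x$ lists the $\mathsf s_i,\mathsf a_i$ with $i$ odd, except $\mathsf a_1$, and $\mathbf y$ lists those with $i$ even, except $\mathsf s_{2p}$. Both have dimension $d_0=2p-1$. After reordering, $\mathbf M$ is the direct sum of two triangular matrices with unit diagonal, so $|\det\mathbf M|=1$.

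The conditional expectation thus equals $\iint g_1(\mathbf x)g_2(\mathbf y)e^{-\mathrm i\tau\mathbf x^\top\mathbf M\mathbf y}\,d\mathbf x\,d\mathbf y$, where $|g_1|$ and $|g_2|$ are bounded by the densities of $\mathbf x$ and $\mathbf y$. In particular $\|g_i\|_2^2\le Cn^{-d_0/2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the modulus of the integral is at most
$$(2\pi/|\tau|)^{d_0/2}\|g_1\|_2\|g_2\|_2\le C(n|\tau|)^{-d_0/2}\le C(n|\tau|)^{-A}.\qquad\blacksquare$$

The results of Section 5 rest on the following lemma.

**Lemma 8.1.** *Let Assumption 2.1 hold. Let $A_K\subset[e^{-K},e^K]$ be Borel sets increasing to $(0,\infty)$, with $\int_{A_K}w<\infty$. If $\int vw=\infty$, then $\mathcal T_{n,w}\to\infty$ in probability. Moreover, (L) is equivalent to*
$$\int_{A_{K_n}^c}R_n^2w\xrightarrow{\ \mathsf P\ }0\quad\text{whenever }K_n\to\infty .\tag{8.1}$$

*Proof.* Fix $K$ and put $w_K=w1_{A_K}$. For $|s|\le K$ and $|\theta|\le1/2$, the gradient of $\theta\mapsto k(s+z^\theta)$ is $(1,z)k'(y)$, where $y=s+z^\theta\ne0$. It is bounded uniformly in $z$, because $|z|\le2(|y|+K+1)$. Hence
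$$\omega_\delta(t,z)=\sup_{0<|\theta|\le\delta}|\theta|^{-1}\big|k(s+z^\theta)-k(s+z)-(a+bz)k'(s+z)\big|$$
is uniformly bounded. It tends to zero as $\delta\to0$ unless $s=-z$. By dominated convergence, $\mathsf E\|\omega_\delta(\cdot,Z)\|_{w_K}\to0$.

On $\{|\widehat\theta|\le\delta\}$, the difference between $R_n(t)$ and
$$\frac1{\sqrt n}\sum_j\{k(s+Z_j)-\psi_0(t)\}+\frac1n\sum_j\sqrt n\,(\widehat a+\widehat bZ_j)k'(s+Z_j)$$
is at most $\sqrt n|\widehat\theta|\,n^{-1}\sum_j\omega_\delta(t,Z_j)$. The averages of $k'(s+Z_j)$ and $Z_jk'(s+Z_j)$ converge in $L^2(w_K)$ to $-\mu$ and $\nu$. Assumption 2.1 then gives
$$\Big\|R_n-n^{-1/2}\sum_jg_*(\cdot,X_j)\Big\|_{w_K}=o_{\mathsf P}(1).$$
By the central limit theorem in Hilbert space, (L) holds for $w_K$. Consequently, with $\lambda_j^K$ the eigenvalues for $w_K$,
$$\limsup_n\mathsf Ee^{-\mathcal T_{n,w}}\le\prod_j(1+2\lambda_j^K)^{-1/2}\le\Big(1+2\int vw_K\Big)^{-1/2}.$$
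This proves the first assertion.

Condition (8.1) is equivalent to
$$\lim_K\limsup_n\mathsf P(\mathcal T_{n,w}-\mathcal T_{n,w_K}>\delta)=0\quad\text{for all }\delta>0.$$
If it holds, then $\mathcal T_{n,w}=O_{\mathsf P}(1)$, and so $\int vw<\infty$. Let $\mathcal G$ be a centred Gaussian element of $L^2(w)$ with the covariance of $g_*(\cdot,X)$. Since $\|\mathcal G\|_{w_K}\uparrow\|\mathcal G\|_w$, (L) follows on letting $K\to\infty$.

Conversely, (L) gives $\lim_K\lim_n\mathsf E(e^{-\mathcal T_{n,w_K}}-e^{-\mathcal T_{n,w}})=0$. For any $M$, this expectation is at least
$$e^{-M}(e^\delta-1)\,\mathsf P(\mathcal T_{n,w}\le M,\ \mathcal T_{n,w}-\mathcal T_{n,w_K}>\delta).$$
As $\mathcal T_{n,w}=O_{\mathsf P}(1)$, (8.1) follows. $\blacksquare$

**Proof of Theorem 5.1.** Take $A_K=[e^{-K},e^K]$. Since $|k'|\le1$ and $|yk'(y)|\le1$, we have for all $s$ and $z$
$$|k(s+\widehat a+\widehat\varphi_nz)-k(s/\widehat\varphi_n+z)|\le|\widehat a|+|\log\widehat\varphi_n| .$$
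As $k$ has total variation one, $\sup_s|n^{-1}\sum_jk(s+Z_j)-\psi_0(e^s)|$ is at most the Kolmogorov distance between $F_0$ and the empirical distribution function. That distance is $O_{\mathsf P}(n^{-1/2})$. With $\widetilde b_n=1/\widehat\varphi_n-1$, we obtain
$$\sup_t\big|R_n(t)-\sqrt n\{\psi_0(t^{1+\widetilde b_n})-\psi_0(t)\}\big|=O_{\mathsf P}(1).$$
Because $w$ is integrable, (8.1) holds if and only if $n\Delta_{K_n}(\widetilde b_n)\to0$ in probability whenever $K_n\to\infty$. Now $\sqrt n\,\widetilde b_n$ converges in law to $N(0,\mathsf E\Phi^2(X))$, so (5.1) is sufficient.

Suppose that (5.1) fails. There are $\delta>0$ and nonzero $b_i\to0$ with $\Delta_i(b_i)\ge\delta b_i^2$, and we may take $n_i=\lceil b_i^{-2}\rceil$ strictly increasing. Since $\psi_0$ is monotone, $\Delta_i(b)\ge\Delta_i(b_i)$ whenever $b/b_i\ge1$. Hence $n_i\Delta_i(\widetilde b_{n_i})\ge\delta$ on the event $\{\widetilde b_{n_i}/b_i\ge1\}$. If $\mathsf E\Phi^2(X)>0$, the probability of this event has a positive limit. So (8.1) fails for $K_n=i$, $n_i\le n<n_{i+1}$. $\blacksquare$

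**Proof of Corollary 5.2.** Let $W(ds)=w(e^s)e^s\,ds$, $W_j=W([j,j+1])$ and $\pi_j=\mathsf P(j\le Z<j+1)$. The function $s\mapsto\psi_0(e^s)$ is a distribution function with density $p(s)=\mathsf Ek'(s+Z)\le1$, and $e^{-s}p(s)$ is nonincreasing. Moreover,
$$\psi_0(e^{(1+b)s})-\psi_0(e^s)=bs\int_0^1p((1+yb)s)\,dy .$$
By Jensen's inequality, (5.1) therefore follows from
$$\lim_{K\to\infty}\ \sup_{1/2\le\lambda\le2}\int_{|s|>K}s^2p^2(\lambda s)\,W(ds)=0.\tag{8.2}$$

For $s\in[j,j+1]$ we have $p^2(\lambda s)\le e^4\int_{j-1}^jp(\lambda y)\,dy$. If $j^2W_j$ is bounded, the integral in (8.2) is thus at most $C\int_{|y|>(K-2)/2}p(y)\,dy$, which tends to zero. If instead $|j|\pi_j$ is bounded, then
$$|s|p(s)\le\sum_{j<-s}e^{s+j+1}(|j|\pi_j+|s+j|)\le C,$$
and (8.2) holds because $W$ is finite. This proves sufficiency in both parts.

By Fatou's lemma, (5.1) implies $\int s^2p^2\,dW<\infty$. Since $p\ge e^{-2}\pi_{-j-2}$ on $[j,j+1]$, it implies $\sum_jj^2W_j\pi_{-j-2}^2<\infty$.

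If $j^2W_j$ is unbounded, choose distinct $j_i$ with $j_i^2W_{j_i}\ge4^i$, and an $F_0$ with $\pi_{-j_i-2}=2^{-i}$. If $|j|\pi_j$ is unbounded, choose distinct $j_i$ with $|j_i|\pi_{-j_i-2}\ge2^i$, and an integrable $w$ with $W_{j_i}=4^{-i}$. In both cases the series diverges. $\blacksquare$

**Proof of Theorem 5.4.** We apply Lemma 8.1 with $A_K=\{t:|\log t|\le K,\ w(t)\le K\}$. We also use a classical fact from Le Cam's theory. If a density is absolutely continuous with finite Fisher information for location, then the law of an i.i.d. sample shifted by $M/\sqrt n$ is contiguous to the law of the unshifted sample (Lehmann and Romano, 2005, §§12.2–12.3).

*Part (a).* We prove a slightly more general statement. Suppose that
$$|R_n(t)|=\Big|n^{-1/2}\sum_j\{q_t(\widehat Y_j)-\mathsf Eq_t(X)\}\Big|,\tag{8.3}$$
where each $q_t$ is monotone and $\int\operatorname{Var}(q_t(X))w(t)\,dt<\infty$. Part (a) is the case $q_t(x)=\min\{1,tx\}$. For $K_n\to\infty$ put
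$$\Theta_n(z_1,\dots,z_n)=\int_{A_{K_n}^c}\Big[n^{-1/2}\sum_j\{q_t(e^{z_j})-\mathsf Eq_t(X)\}\Big]^2w(t)\,dt .$$
Then $\mathsf E\,\Theta_n(Z_1,\dots,Z_n)\to0$.

The variable $\operatorname{arsinh}Z$ has density $f(\sinh y)\cosh y$, whose Fisher information is finite by hypothesis. Let $Z_j^\pm=\sinh(\operatorname{arsinh}Z_j\pm2M/\sqrt n)$. By contiguity, $\Theta_n^\pm=\Theta_n(Z_1^\pm,\dots,Z_n^\pm)\to0$ in probability.

For $|\theta|\le1/2$ we have $|z^\theta-z|\le|\theta|\sqrt{1+z^2}$, and hence $|\operatorname{arsinh}z^\theta-\operatorname{arsinh}z|\le2|\theta|$. So for large $n$, on the event $\{\sqrt n|\widehat\theta|\le M\}$, we have $Z_j^-\le\log\widehat Y_j\le Z_j^+$ for all $j$. By monotonicity, the integral in (8.1) is then at most $\Theta_n^-+\Theta_n^+$. As $M$ is arbitrary, (8.1) follows.

*Part (b), sufficiency.* For $t>1/2$ let $q_t(x)=(1-tx)_+$. For $t\le1/2$ let $q_t(x)=(tx-1)_+$ in the Weibull case, and $q_t(x)=\min\{1,tx\}$ in the other two. Then (8.3) holds; in the Weibull case this uses $\mathsf EX=1$ and the likelihood equation $\sum_j\widehat Y_j=n$. Direct integration gives the following behaviour of $\mathsf Eq_t^2(X)$.

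| Family | as $t\to0$ | at the other end |
|---|---|---|
| Weibull | $=2t^2e^{-1/t}$ | $\sim1/(3t)$ as $t\to\infty$ |
| Fréchet | $\sim2t$ | $\sim2t^{-2}e^{-t}$ as $t\to\infty$ |
| Pareto | $=2t-t^2$ | $\le(1-t)_+^2$ for $t>1/2$ |

Thus $\mathsf Eq_t^2(X)\le C\rho(t)$, and the preceding argument settles the Weibull and Fréchet cases.

In the Pareto case use (3.2). The point $0$ contributes $n^{-1/2}t\log t\,1\{t<1\}$ to $R_n$, and the square of this is at most $C\rho(t)/n$. The other points lie between $e^{-M/\sqrt n}Z_j$ and $e^{M/\sqrt n}Z_j$, with probability close to one when $M$ is large. These bounds are shifts of $\log Z_j$, which has finite Fisher information. So the same argument applies.

*Part (b), necessity.* By Section 3, $v(t)$ is the squared distance in $L^2(dF_0)$ from $q_t$ to the span of $1$ and the components of $\ell(\log x)$. In the Weibull case this span contains $x$. The function $v$ is continuous. It is positive whenever $1/t$ is interior to the support, because $q_t$ has a kink there.

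As $t\to0$, the unit vectors $q_t/(\mathsf Eq_t^2(X))^{1/2}$ tend to zero pointwise, and hence weakly. Their projections on a fixed finite–dimensional space tend to zero, so $v(t)\sim\mathsf Eq_t^2(X)$. The same holds as $t\to\infty$ in the Weibull and Fréchet cases. In these two cases $v\ge c_0\rho$, and Lemma 8.1 gives divergence.

In the Pareto case $v/\rho$ is bounded away from zero on each interval $(0,1-\delta]$. It remains to consider weights with $\int_{1-\delta}^1(1-t)^2w(t)\,dt=\infty$ for every $\delta$. By (3.2), almost surely $1-\psi_n(t)=(1-t)/n$ for all $t<1$ close enough to $1$. Since $1-\psi_0(t)=O((1-t)^2)$, we get $\mathcal T_{n,w}=\infty$ almost surely. $\blacksquare$

**Proof of Theorem 6.1.** The idea is to condition, approximately, on the likelihood equations, so that the kernel is never differentiated in the parameters. The change of variables is of the kind used by Skovgaard (1990) for densities of estimators. Fourier inversion in the conditioning variable follows Holst (1981), and was used by Lockhart (2012) for first–order limits of tests of fit.

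Under Assumption 3.1 set $(m,d,\iota)=(n,2,0)$. In the Pareto case set $(m,d,\iota)=(n-1,1,1)$. Let $\epsilon=m^{-1/2}$, and let $G(z)\in L^2(w)$ be the function $t\mapsto\min\{1,te^z\}-\psi_0(t)$. The map $G$ is bounded and Lipschitz. Put
$$S=\epsilon\sum_{j\le m}G(Z_j),\qquad U=\epsilon\sum_{j\le m}\ell(Z_j),\qquad Q=\frac{\|S+\iota\epsilon G(0)\|_w^2}{1+\iota\epsilon^2}.$$

We call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. A polynomial is *even* if all its monomials have even total degree. A *normalized sum* is a statistic $\epsilon\sum_{j\le m}\zeta(Z_j)$, where $\zeta(Z)$ is centred, takes values in a Hilbert space and has all moments. By the Marcinkiewicz–Zygmund inequality, its moments are bounded in $n$. So for each $\delta>0$, its norm exceeds $n^\delta$ with negligible probability.

Fix $r$, and let $B=2r+4$. Let $\kappa$ be the density of $n^{-B}$ times a standard normal vector in $\mathbb R^d$. Then $\kappa\le n^{2B}$. Outside the ball of radius $n^{1-B}$, both the supremum and the integral of $\kappa$ are negligible.

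**Lemma 8.2.** *There are a finite–dimensional normalized sum $V$ and an even polynomial $P$ such that, uniformly in $|u|\le n^r$,*
$$\mathsf Ee^{\mathrm iu\mathcal T_{n,w}}=\mathsf E\big[e^{\mathrm iuQ}P(\epsilon,V)\,\kappa(U+\iota\epsilon)\big]+O(n^{-r-1}).$$

*Proof in the Pareto case.* Represent the statistic by (3.2). It is a function of the ratios $Z_j/\sum_iZ_i$, so it is independent of $U+\epsilon=\epsilon(n-\sum_jZ_j)$. The density of $U+\epsilon$ has Lipschitz constant at most $m$. Hence
$$\mathsf E\kappa(U+\epsilon)=\frac{\sqrt m\,(m+1)^{m-1}e^{-m-1}}{(m-1)!}+O(n^{1-B}).$$
By Stirling's series, there is a polynomial $P$ in $\epsilon^2$ with $P\,\mathsf E\kappa(U+\epsilon)=1+O(n^{-r-1})$. Independence gives the assertion with $\mathcal T_{n,w}$ in place of $Q$. Finally, on $\{|U+\epsilon|\le n^{1-B}\}$,
$$|\mathcal T_{n,w}-Q|\le C\sum_j|\beta Z_j-Z_j|=C\Big|n-\sum_jZ_j\Big|\le Cn^{3/2-B}.$$
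So the replacement costs $O(n^{-r-1})$.

*Proof under Assumption 3.1.* A superscript $\theta$ on a statistic means that it is computed from the $Z_j^\theta$. Thus $\mathcal T_{n,w}=Q^{\widehat\theta}$, and by (3.1) $\widehat\theta$ is the only zero of $U^\theta$. Let
$$\mathcal B=\{h\in\mathbb R^2:|h|\le n^{1/10}\},\qquad D=\det\Big\{\frac1n\sum_j\ell'(Z_j)(1,Z_j)\Big\}.$$
The map $h\mapsto U^{\epsilon h}$ has Jacobian matrix $n^{-1}\sum_j\ell'(Z_j^{\epsilon h})(1,Z_j)$. Column operations show that its determinant is $D^{\epsilon h}/(1+\epsilon h_2)$.

Outside an event of negligible probability, $\max_j|Z_j|\le n$, $|U|\le n^{1/20}$, and the Jacobian matrix is within $n^{-1/4}$ of $-I$ throughout $\mathcal B$. For large $n$ the map is then injective on $\mathcal B$, with positive Jacobian and uniformly Lipschitz inverse. Its image contains every $y$ with $|y|\le1$, because $h\mapsto h+I^{-1}(U^{\epsilon h}-y)$ is a contraction of $\mathcal B$ into itself. By a change of variables,
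$$\int_{\mathcal B}\kappa(U^{\epsilon h})\,\frac{D^{\epsilon h}}{1+\epsilon h_2}\,dh$$
differs from $1$ by a negligible amount. The part of this integral where $|U^{\epsilon h}|>n^{1-B}$ is also negligible. On the remaining part $|\epsilon h-\widehat\theta|\le Cn^{1/2-B}$, so $|Q^{\epsilon h}-\mathcal T_{n,w}|\le Cn^{3-B}$.

Now take expectations. The exceptional event contributes a negligible amount, by the Cauchy–Schwarz inequality and $\kappa\le n^{2B}$. Let $f_\theta$ be the density of $Z^\theta$, and let $L(\theta)=\sum_j\log(f_\theta/f)(Z_j)$. A change of measure gives
$$\mathsf Ee^{\mathrm iu\mathcal T_{n,w}}=\int_{\mathcal B}\mathsf E\Big[e^{\mathrm iuQ}\kappa(U)\frac{D\,e^{L(\epsilon h)}}{1+\epsilon h_2}\Big]dh+O(n^{-r-1}).\tag{8.4}$$

At $\theta=0$, the function $\log f_\theta$ has gradient $-\ell$ and expected Hessian $-I$. Taylor's formula of order $N$ gives
$$\Big|L(\epsilon h)+\tfrac12h^\top Ih-\Pi\Big|\le|\epsilon h|^{N+1}\sum_jM_N(Z_j),$$
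$$\Pi=-h^\top U+\sum_{3\le|\sigma|\le N}e_\sigma\epsilon^{|\sigma|-2}h^\sigma+\sum_{2\le|\sigma|\le N}\epsilon^{|\sigma|-1}h^\sigma V_\sigma .$$
Here $\sigma$ is a multi–index, the $e_\sigma$ are constants, and the $V_\sigma$ are normalized sums. The function $M_N$ is a constant times the supremum over $|\theta|\le1/10$ of the moduli of the derivatives of $\log f_\theta$ of order $N+1$. Also $D=\det(-I+\epsilon V')$ for a normalized sum $V'$. Let $V$ collect $U$, $V'$ and the $V_\sigma$. Then $\Pi$ and $D$ are even polynomials in $(\epsilon,h,V)$.

The event $\{|V|\le n^{1/8},\ \sum_jM_N(Z_j)\le n^2\}$ fails with negligible probability when the sample has density $f_{\epsilon h}$, uniformly in $h\in\mathcal B$. Indeed, Assumption 3.1 bounds all the relevant moments uniformly, and the mean of $V$ is $O(|h|)$. We may therefore restrict the expectation in (8.4) to this event and to $\{|U|\le n^{1-B}\}$.

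On the restricted event $|\Pi|\le Cn^{-1/8}$, and the Taylor remainder is at most $n^{2-2(N+1)/5}$. For $N$ large enough it follows that
$$\frac{D\,e^{L(\epsilon h)}}{1+\epsilon h_2}=e^{-h^\top Ih/2}\,D\sum_{i\le N}\frac{\Pi^i}{i!}\sum_{j\le N}(-\epsilon h_2)^j+O(n^{-2B-r-2}).$$
The error contributes $O(n^{-r-1})$ to (8.4). In the main term, we remove the restrictions and extend the integral to $h\in\mathbb R^2$, at negligible cost. Monomials of odd degree in $h$ integrate to zero, so the result is an even polynomial $P(\epsilon,V)$. $\blacksquare$

By Fourier inversion, the expectation on the right in Lemma 8.2 equals
$$(2\pi)^{-d}\int_{\mathbb R^d}e^{-n^{-2B}|\xi|^2/2}\,\Gamma_n(u,\xi)\,d\xi,\qquad\Gamma_n(u,\xi)=\mathsf E\big[P(\epsilon,V)e^{\mathrm iuQ+\mathrm i\xi^\top(U+\iota\epsilon)}\big].\tag{8.5}$$

**Lemma 8.3.** *For each $\delta_0>0$, the supremum of $|\Gamma_n(u,\xi)|$ over $|u|+|\xi|\ge n^{\delta_0}$ is negligible.*

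*Proof.* Fix $0<\delta<\min\{1/4,\delta_0/3\}$. It suffices to treat two cases.

First let $|u|\ge n^\delta$. If $P$ has degree $p_0$, then $P(\epsilon,V)$ is a sum of $O(n^{p_0})$ terms with bounded $L^1$ norms, each depending on at most $p_0$ observations. Condition on these observations. In the remaining ones, the phase has, up to a constant, the form in Proposition 4.1 with $\tau=2u/n$. So $|\Gamma_n|\le Cn^{p_0}(|u|^{-A}+e^{-c_0n})$ for every $A$.

Now let $|u|\le n^\delta$ and $|\xi|\ge n^{3\delta}$. We claim that
$$|\mathsf Ee^{\mathrm iy^\top\ell(Z)}|\le\exp(-c_0\min\{1,|y|^2\}).\tag{8.6}$$
This is clear in the Pareto case. Otherwise $\ell'=\eta''\,(1,\ z+\eta'/\eta'')^\top$. If $z+\eta'/\eta''$ were a constant $z_0$, then $(z-z_0)\eta'$ would be constant, hence zero, contradicting $\eta''<0$. So $\ell'$ takes two linearly independent values, and the law of $\ell(Z_1)+\ell(Z_2)$ has an absolutely continuous component. This implies (8.6).

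Let $n'=\lfloor n^{1-4\delta}\rfloor$, and let $Q'$ be $Q$ with the first $n'$ summands of $S$ deleted. Every $L^p$ norm of $u(Q-Q')$ is $O(|u|\sqrt{n'/n})=O(n^{-\delta})$. Replacing $e^{\mathrm iu(Q-Q')}$ by its Taylor polynomial of degree $N-1$ thus changes $\Gamma_n$ by $O(n^{-\delta N})$.

Multiply out this polynomial and $P(\epsilon,V)$. We obtain polynomially many terms with polynomially bounded $L^1$ norms. Apart from the factor $e^{\mathrm i\xi^\top U}$, each involves at most $p_0+2N$ of the first $n'$ observations. By (8.6), integration over the other observations among the first $n'$ yields a factor of modulus at most
$$\exp\big(-c_0(n'-p_0-2N)\min\{1,|\xi|^2/m\}\big).$$
This is negligible, since $n'\min\{1,|\xi|^2/m\}\ge c_0n^{\min\{1-4\delta,2\delta\}}$. As $N$ is arbitrary, the lemma follows. $\blacksquare$

**Lemma 8.4.** *For each $N$ there are $M$ and Schwartz functions $\Upsilon_0,\dots,\Upsilon_{N-1}$ on $\mathbb R^{1+d}$ such that $\Upsilon_j(u,-\xi)=(-1)^j\Upsilon_j(u,\xi)$ and, for all large $n$ and all $(u,\xi)$,*
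$$\Big|\Gamma_n(u,\xi)-\sum_{j<N}\epsilon^j\Upsilon_j(u,\xi)\Big|\le C\epsilon^N(1+|u|+|\xi|)^M.\tag{8.7}$$

*Proof.* We use the expansion method of Bergström (1951). Write $(S,U,V)=\epsilon\sum_j\Xi_j$, and let $\mathcal N$ be an independent centred Gaussian element with the covariance of $\Xi_1$. Then $\Gamma_n=\mathsf E\,\Psi(\epsilon\sum_j\Xi_j)$, where
$$\Psi(x_1,x_2,x_3)=P(\epsilon,x_3)\exp\Big\{\mathrm iu\frac{\|x_1+\iota\epsilon G(0)\|_w^2}{1+\iota\epsilon^2}+\mathrm i\xi^\top(x_2+\iota\epsilon)\Big\}.$$
For $|\epsilon|\le1$, each derivative of $\Psi$ in $(x,\epsilon,u,\xi)$ is bounded by a polynomial in $\|x\|,|u|,|\xi|$.

Define commuting operators by $\mathsf A\Psi(x)=\mathsf E\Psi(x+\epsilon\Xi_1)$ and $\mathsf B\Psi(x)=\mathsf E\Psi(x+\epsilon\mathcal N)$. The first two moments of $\Xi_1$ and $\mathcal N$ agree. By Taylor's formula, $\mathsf A-\mathsf B$ therefore maps a function with polynomially bounded $x$–derivatives to $\epsilon^3$ times another such function. We have the algebraic identity
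$$\mathsf A^m=\sum_{i<N}\binom mi(\mathsf A-\mathsf B)^i\mathsf B^{m-i}+(\mathsf A-\mathsf B)^N\sum_{j=0}^{m-N}\binom{m-j-1}{N-1}\mathsf A^j\mathsf B^{m-N-j}.$$
Apply it to $\Psi$ and evaluate at $0$. The coefficients in the last sum add up to $\binom mN\le\epsilon^{-2N}$. So the last term is bounded as on the right of (8.7).

The $i$th main term is $\binom mi\phi_i(\epsilon,u,\xi)$, where
$$\phi_i(\epsilon,u,\xi)=\sum_{j=0}^i(-1)^{i-j}\binom ij\,\mathsf E\,\Psi\Big(\epsilon(\Xi_1+\dots+\Xi_j)+\sqrt{1-j\epsilon^2}\,\mathcal N\Big).$$
This formula defines a smooth function for all real $\epsilon$ near zero, with derivatives of polynomial growth in $(u,\xi)$. It is $O(\epsilon^{3i})$ along $\epsilon=m^{-1/2}$, so its Taylor coefficients in $\epsilon$ of order below $3i$ vanish. Also, $\binom mi$ is $\epsilon^{-2i}$ times a polynomial in $\epsilon^2$. Taylor's formula in $\epsilon$ now gives (8.7), with smooth $\Upsilon_j$ whose derivatives have polynomial growth.

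The function $\Psi$ is unchanged when $\epsilon$, $\xi$ and $x$ all change sign, and $\mathcal N$ is symmetric. Hence $\phi_i(-\epsilon,u,-\xi)=\phi_i(\epsilon,u,\xi)$, which gives the parity of $\Upsilon_j$.

It remains to prove rapid decay. Fix an integer $K\ge1$, and let $R=\lceil|u|+|\xi|\rceil$ be large. Apply (8.7) and Lemma 8.3, with $\delta_0=1/(3K)$, to $m=iR^{2K}$ for $i=1,\dots,N$. This gives
$$\Big|\sum_{j<N}i^{-j/2}R^{-Kj}\Upsilon_j(u,\xi)\Big|\le CR^{M-KN},\qquad i=1,\dots,N.$$
Inverting the Vandermonde matrix $(i^{-j/2})$ yields $|\Upsilon_j|\le CR^{M-K}$, with $K$ arbitrary.

The derivatives inherit this decay, by induction. Indeed, for a function $g$ of one variable, $|g'(x)|\le2\delta^{-1}\sup|g|+\delta\sup|g''|$, with suprema over $[x,x+\delta]$. We may take $\delta$ to be any negative power of $R$. $\blacksquare$

We now complete the proof of Theorem 6.1. Take $N=2r+3$ in Lemma 8.4, and choose $\delta_0>0$ with $\delta_0(M+2)\le1/2$. In (8.5), use (8.7) where $|u|+|\xi|\le n^{\delta_0}$. The integrated remainder is $O(n^{-r-1})$. Elsewhere, $\Gamma_n$ and the $\Upsilon_j$ contribute a negligible amount by Lemmas 8.3 and 8.4, because the Gaussian factor has integral $O(n^{2B})$.

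In the integrals of the $\Upsilon_j$, the Gaussian factor can be replaced by $1$ at cost $O(n^{-2B})$. The terms with odd $j$ then vanish by parity. After expanding powers of $1/m$ in powers of $1/n$, we obtain Schwartz functions $\chi_j$ such that
$$\sup_{|u|\le n^r}\Big|\mathsf Ee^{\mathrm iu\mathcal T_{n,w}}-\sum_{j=0}^rn^{-j}\chi_j(u)\Big|=O(n^{-r-1}).\tag{8.8}$$

Asymptotic expansions are unique. So the $\chi_j$ do not depend on $r$, they satisfy $\chi_j(-u)=\overline{\chi_j(u)}$, and $\chi_j(0)=0$ for $j\ge1$. By Theorem 5.1 and Corollary 5.2(b), $\chi_0$ is the characteristic function of $\mathcal T_{\infty,w}$. Define $H_j$ by $H_j(-\infty)=0$ and $H_j'(x)=(2\pi)^{-1}\int e^{-\mathrm iux}\chi_j(u)\,du$.

Esseen's smoothing inequality (Feller, 1971, §XVI.3) gives
$$\sup_x\Big|\mathsf P(\mathcal T_{n,w}\le x)-\sum_{j=0}^rn^{-j}H_j(x)\Big|\le\frac1\pi\int_{-n^r}^{n^r}\Big|\mathsf Ee^{\mathrm iu\mathcal T_{n,w}}-\sum_{j=0}^rn^{-j}\chi_j(u)\Big|\frac{du}{|u|}+Cn^{-r}.$$
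Since $\mathcal T_{n,w}\le n\int w$, the integrand is $O(n)$. So the range $|u|\le n^{-r-1}$ contributes $O(n^{-r})$. By (8.8), the rest contributes $O(n^{-r-1}\log n)$. As $H_r$ is bounded, the theorem follows. $\blacksquare$

**Proof of Proposition 6.2.** By Theorem 6.1 the limit equals $\sup|H_1|$, so we must show that $H_1\not\equiv0$. For $t\ge1$ we have $R_n(t)=0$. For $t<1$, put $q(z)=(1-te^z)_+$. By (3.2),
$$\mathsf ER_n^2(t)=\frac1n\,\mathsf E\Big\{q(0)+\sum_{j<n}q(\beta Z_j)-n\,\mathsf Eq(Z)\Big\}^2.\tag{8.9}$$
For $z,z'>0$, the densities of $\beta Z_1$ and $(\beta Z_1,\beta Z_2)$ are
$$\frac{n-2}n\Big(1-\frac zn\Big)_+^{n-3}\qquad\text{and}\qquad\frac{(n-2)(n-3)}{n^2}\Big(1-\frac{z+z'}n\Big)_+^{n-4}.$$
They have expansions in $1/n$ with $L^1$ remainder $O(n^{-3})$, whose coefficients are polynomials times $e^{-z}$ and $e^{-z-z'}$, respectively. To see this, expand the logarithm for arguments below $n^{1/4}$, and bound the tails exponentially.

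Insert these expansions in (8.9). The terms of order $n$ cancel, and uniformly in $t$,
$$\mathsf ER_n^2(t)=d_0(t)+d_1(t)/n+O(n^{-2}),$$
with $d_0$ and $d_1$ bounded. Apart from $q(0)^2$, each term of $d_1$ is an integral of $q(0)q(z)$, $q^2(z)$ or $q(z)q(z')$ against a bounded function. On $z\ge0$ we have $q\le1-t$, and $q$ vanishes beyond $\log(1/t)$. Hence
$$d_1(t)=(1-t)^2+O((1-t)^3),\qquad t\uparrow1 .$$
By uniqueness of Laplace transforms, the entire function $a_1(\gamma)=\int_0^1d_1(t)e^{-\gamma t}\,dt$ is not identically zero. Its zeros therefore have no finite accumulation point. It is the coefficient of $1/n$ in $\mathsf E\mathcal T_{n,w}$.

Since $G$ is Lipschitz, $\mathcal T_{n,w}^{1/2}\le Q^{1/2}+C|U+\epsilon|$. So the third moments of $\mathcal T_{n,w}$ are bounded. If $H_1\equiv0$, then Theorem 6.1 with $r=2$ gives
$$|\mathsf E\mathcal T_{n,w}-\mathsf E\mathcal T_{\infty,w}|\le C\int_0^\infty\min\{n^{-2},x^{-3}\}\,dx=O(n^{-4/3}).$$
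This forces $a_1(\gamma)=0$. $\blacksquare$
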